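# A short proof of model selection consistency for the hierarchical elastic net

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qiao, Lian and Xie (2016) proved that their group hierarchical elastic net selects the true model, both between and within groups, under an irrepresentable condition. We give a shorter proof. Varying one coordinate at a time shows that the group penalty only raises each $l_1$ weight by a bounded amount. A single identity with nonnegative terms then gives sign recovery for all such weights at once. The proof needs no restricted optimization problem, no subdifferential of the group norm, no separate treatment of active and inactive groups, and no uniqueness lemma. It also covers the companion theorem for ungrouped covariates.

**Keywords and phrases:** Hierarchical elastic net, irrepresentable condition, sign consistency, sparse group lasso, weighted lasso.

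## 1. Introduction

Let a response $\mathbf y\in\mathbb R^n$ follow the model

$$\mathbf y=\mathbf X\beta^0+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I),\tag{1.1}$$

with a fixed design $\mathbf X=(\mathbf x_1,\ldots,\mathbf x_p)$ and a sparse vector $\beta^0$. Irrepresentable conditions are known to give recovery of the signs of $\beta^0$ for the lasso (Zhao and Yu, 2006; Wainwright, 2009) and for the elastic net (Jia and Yu, 2010).

Qiao, Lian and Xie (2016), hereafter QLX, study covariates partitioned into groups $G$ that form the terminal nodes of a tree. Each group receives a positive *hierarchical score* $s_G$. Both of their estimators minimize a criterion of the form

$$P_n(\beta)=\|\mathbf y-\mathbf X\beta\|_2^2+\sum_G\frac{\lambda\|\beta_G\|_1+\mu\|\beta_G\|_2+\rho\|\beta_G\|_2^2}{s_G},\tag{1.2}$$

with $\lambda>0$ and $\mu,\rho\ge0$. In terms of their tuning parameters,

- the *Hierarchical Enet* (HEnet), their (2.7), has $(\lambda,\mu,\rho)=(\lambda_1,0,\lambda_1\delta)$;
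- the *Group Hierarchical Enet* (GHEnet), their (3.5), has $(\lambda,\mu,\rho)=(\lambda_2,\lambda_1,\lambda_1\delta)$.

We take the main theorem of QLX to be their Theorem 3.3, the model selection consistency of GHEnet. We prove it together with its HEnet counterpart, their Theorem 2.3. Their score construction and grouping inequalities are separate results and are not treated here.

The only earlier proof of Theorem 3.3 that we know of is the original. It uses the primal-dual witness method of Wainwright (2009) and Obozinski et al. (2011); see Lee et al. (2015) for a general formulation. One solves the problem restricted to the true support, completes the solution with subgradients for both norms, and invokes a lemma to pass to all minimizers. The restricted problem appears because the group norm makes the optimality equations nonlinear, so the explicit solution used for the lasso is unavailable.

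We avoid this construction by starting from an arbitrary minimizer and using the following observation:

- Every GHEnet estimate satisfies the HEnet optimality conditions, with $\lambda$ replaced in each coordinate by some weight between $\lambda$ and $\lambda+\mu$.

For fixed weights the equations are linear again. The weights depend on the data, but one event serves for all of them.

The ingredients have precedents. Reading a penalty locally as a weighted lasso underlies the algorithms of Zou and Li (2008) and, for group penalties, Breheny and Huang (2009). The closest theoretical work is on the lasso with estimated weights, by Zhou et al. (2009) and Huang and Zhang (2012). The latter also consider weights confined to an interval, and use the pairing of gradient differences that appears in (A.3). Our comparison vector and Gaussian bounds are the classical ones of Fuchs (2005), Zhao and Yu (2006), Wainwright (2009) and Jia and Yu (2010). The contribution here is to combine these ideas so that the groups drop out of the proof. No result from these papers is assumed.

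Section 1.1 fixes notation. Section 2 treats ungrouped covariates with variable weights, and Section 3 deduces the main theorem. Section 4 contains further remarks. All proofs are in the Appendix.

### 1.1. Terminologies and notations

Write $s_j=s_G$ for $j\in G$, and $S=\operatorname{diag}(s_1,\ldots,s_p)$. As in QLX, $\sigma$ is fixed, $\|\mathbf x_j\|_2^2=n$, and $0<s_j\le\bar s$ for a constant $\bar s$. Their scores satisfy this with $\bar s=1$. The dimension, design, groups, scores, true coefficients and tuning parameters may all vary with $n$.

Let $A=\{j:\beta_j^0\ne0\}$, let $B$ be its complement, and put $q=|A|$ and $\beta_*=\min_{j\in A}|\beta_j^0|$. Subscripts $A$ and $B$ select coordinates of vectors, columns of $\mathbf X$ and diagonal blocks of $S$. Set

$$\Sigma_{AA}=\mathbf X_A^T\mathbf X_A/n,\qquad \Sigma_{BA}=\mathbf X_B^T\mathbf X_A/n,\qquad \Sigma=\Sigma_{AA}+\frac\rho nS_A^{-1}.$$

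As in QLX, $\Sigma$ is invertible, with smallest eigenvalue $C_{\min}>0$, while $\Sigma_{AA}$ may be singular. We abbreviate

$$L=\Sigma^{-1}S_A^{-1},\qquad M=S_B\Sigma_{BA}L,\qquad v=\lambda\operatorname{sgn}(\beta_A^0)+2\rho\beta_A^0.$$

For matrices, $\|\cdot\|_\infty$ is the operator norm induced by $l_\infty$, and $\preceq$ is the positive semidefinite order. We take $\operatorname{sgn}(0)=0$, so $\operatorname{sgn}(\beta)=\operatorname{sgn}(\beta^0)$ includes the statement $\beta_B=0$.

In this notation, both theorems of QLX have the same two tuning conditions:

**(a)** $\displaystyle\frac1{\beta_*}\left\{\sqrt{\frac{\sigma^2\log q}{nC_{\min}}}+\frac\mu n\|L\|_\infty+\frac1{2n}\|Lv\|_\infty\right\}\to0$;

**(b)** $\sqrt{n\log(p-q)}=o(\lambda)$.

If $p-q=1$, we read $\log(p-q)$ as $\log2$. Otherwise (b) would be vacuous in that case and the main theorem false; see Section 4.

## 2. Model selection when each terminal node holds one predictor

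### 2.1. Sign recovery with variable weights

Define the affine map

$$g(\beta)=2S\mathbf X^T(\mathbf y-\mathbf X\beta)-2\rho\beta.$$

The quadratic part of (1.2) has gradient $-S^{-1}g(\beta)$.

**Definition 2.1 (Weighted solution).** A vector $\beta$ is a *weighted solution* if there are weights $\omega_j\in[\lambda,\lambda+\mu]$ such that

$$|g_j(\beta)|\le\omega_j\quad\text{and}\quad g_j(\beta)\beta_j=\omega_j|\beta_j|,\qquad j=1,\ldots,p.\tag{2.1}$$

For $\mu=0$ these are the usual optimality conditions for HEnet. The definition makes no reference to groups.

The noise enters through the two centered Gaussian vectors

$$U=\Sigma^{-1}\mathbf X_A^T\varepsilon/n,\qquad V=2S_B\mathbf X_B^T(\varepsilon-\mathbf X_AU).$$

**Lemma 2.1 (Sign recovery for all weights).** *Suppose that*

$$\|U\|_\infty+\frac{\|Lv\|_\infty+\mu\|L\|_\infty}{2n}<\beta_*,\qquad \|V\|_\infty+\|Mv\|_\infty+\mu\|M\|_\infty<\lambda.\tag{2.2}$$

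*Then every weighted solution $\beta$ satisfies $\operatorname{sgn}(\beta)=\operatorname{sgn}(\beta^0)$.*

This lemma is deterministic, and (2.2) does not involve the weights. A union bound controls the probability of (2.2).

**Lemma 2.2.** *Assume (a), (b) and, for a constant $\kappa>0$,*

$$\|Mv\|_\infty+\mu\|M\|_\infty\le(1-\kappa)\lambda.\tag{2.3}$$

*Then (2.2) holds with probability tending to one.*

### 2.2. Theoretical results

Take $(\lambda,\mu,\rho)=(\lambda_1,0,\lambda_1\delta)$. The Hierarchical Elastic Irrepresentable Condition, (2.8) in QLX, reads as follows.

**HEIC.** For a constant $\eta\in(0,1)$, $\ \|Mv\|_\infty\le(1-\eta)\lambda$.

**Theorem 2.1 (Model selection consistency; QLX, Theorem 2.3).** *Under HEIC, (a) and (b), with probability tending to one every HEnet minimizer $\hat\beta$ satisfies $\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta^0)$. Conversely, if HEnet is sign consistent for some sequence of tuning parameters, then $\|Mv\|_\infty\le\lambda$ for all large $n$.*

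## 3. Model selection when a terminal node holds several predictors

### 3.1. Reduction to variable weights

Changing one coordinate by $u$ changes a group norm by at most $|u|$. Shrinking one coordinate toward zero cannot increase a group norm. These two facts give the next lemma, which is the only place where the groups enter.

**Lemma 3.1.** *Every minimizer of (1.2) is a weighted solution.*

Minimizers exist because $P_n$ is continuous and coercive.

### 3.2. Theoretical results

Take $(\lambda,\mu,\rho)=(\lambda_2,\lambda_1,\lambda_1\delta)$. The generalized condition, (3.6) and (3.7) in QLX, reads as follows.

**GHEIC.** For constants $0<\eta'<\eta$,

$$\mu\|M\|_\infty<\eta'\lambda\qquad\text{and}\qquad\|Mv\|_\infty<(1-\eta)\lambda.$$

**Theorem 3.1 (Model selection consistency; QLX, Theorem 3.3).** *Under GHEIC, (a) and (b),*

$$P\Big(\operatorname{sgn}(\hat\beta_A)=\operatorname{sgn}(\beta_A^0)\text{ and }\hat\beta_B=0\text{ for every GHEnet minimizer }\hat\beta\Big)\to1.$$

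The reduction explains the two terms by which these hypotheses differ from those for HEnet. The quantities $\mu\|L\|_\infty$ and $\mu\|M\|_\infty$ account for moving each weight by at most $\mu$.

The table compares the proof with Appendix A.6 of QLX. The Gaussian estimates are essentially the same in both.

| Step in QLX | In this proof |
|---|---|
| Solve a nonlinear problem restricted to $A$ | Replaced by an explicit vector |
| Construct subgradients for two norms | Replaced by the scalar weights of Lemma 3.1 |
| Treat zeros inside active groups and whole inactive groups separately | One bound on all of $B$ |
| Appeal to an analogue of Lemma 2 of Obozinski et al. (2011) | Replaced by the identity (A.3) |
| Prove the HEnet theorem by a second argument | The case $\mu=0$ |

There is also a step in the original that needs further justification. Between their (A.17) and (A.18), QLX replace the subgradient at the restricted minimizer by $\operatorname{sgn}(\beta_A^0)$ while proving that the signs agree. No such substitution occurs here.

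## 4. Concluding remarks

First, Lemma 3.1 does not use convexity. Replace the term $\mu\sum_G\|\beta_G\|_2/s_G$ by any $R(\beta)$ such that, with the other coordinates fixed, $s_jR$ is $\mu$-Lipschitz in $\beta_j$ and does not increase as $\beta_j$ shrinks toward zero. The same proof gives Theorem 3.1 for every coordinatewise local minimizer. One example is

$$R(\beta)=\frac{\mu}{p-1}\sum_{i<j}\max\left\{\frac{|\beta_i|}{s_i},\frac{|\beta_j|}{s_j}\right\},$$

a score-weighted form of the OSCAR penalty (Bondell and Reich, 2008). QLX suggest combining their scores with OSCAR in their Section 6.

Second, the convention for $p-q=1$ is needed. Take two orthogonal columns in singleton groups with a common fixed score $s$. Let $\beta^0=(1,0)^T$ and $\lambda_1=\lambda_2=\delta=1$. Then $M=0$, so GHEIC holds. Condition (a) also holds, and so does (b) if read with $\log1=0$. By Lemma 3.1, however, $\hat\beta_2=0$ forces $|s\,\mathbf x_2^T\varepsilon|\le1$, an event whose probability tends to zero. No convention is needed for $q=1$.

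## Appendix

### A.1. Proof of Lemma 2.1

Substituting (1.1) into $g$ shows that every vector $b$ with $b_B=0$ satisfies

$$\begin{aligned}g_A(b)&=2nS_A\Sigma\,(\beta_A^0+U-b_A)-2\rho\beta_A^0,\\ g_B(b)&=2nS_B\Sigma_{BA}(\beta_A^0+U-b_A)+V.\end{aligned}\tag{A.1}$$

Let $\beta$ be a weighted solution with weights $\omega_j$. Put $z_j=(\omega_j-\lambda)\operatorname{sgn}(\beta_j^0)$ for $j\in A$, so that $\|z\|_\infty\le\mu$, and choose

$$b_A=\beta_A^0+U-\frac{L(v+z)}{2n},\qquad b_B=0.\tag{A.2}$$

By (A.1), $g_j(b)=\omega_j\operatorname{sgn}(\beta_j^0)$ on $A$, and $g_B(b)=V+M(v+z)$. The two inequalities in (2.2) give, respectively,

$$\operatorname{sgn}(b)=\operatorname{sgn}(\beta^0)\qquad\text{and}\qquad |g_j(b)|<\lambda\le\omega_j\ \text{ for }j\in B.$$

Thus $b$ satisfies (2.1) with the same weights as $\beta$.

It remains to show that $h=\beta-b$ is zero. The definition of $g$ gives

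$$h^TS^{-1}\{g(\beta)-g(b)\}=-2\|\mathbf Xh\|_2^2-2\rho h^TS^{-1}h.$$

Expanding the left side with the equalities in (2.1), we obtain

$$2\big(\|\mathbf Xh\|_2^2+\rho h^TS^{-1}h\big)+\sum_j\frac{\omega_j|\beta_j|-g_j(b)\beta_j}{s_j}+\sum_j\frac{\omega_j|b_j|-g_j(\beta)b_j}{s_j}=0.\tag{A.3}$$

Every term is nonnegative by the inequalities in (2.1), so every term vanishes. Since $|g_j(b)|<\omega_j$ on $B$, the first sum forces $\beta_B=0$. The quadratic term then equals $2nh_A^T\Sigma h_A$, which forces $h_A=0$. Hence $\beta=b$. ∎

### A.2. Proof of Lemma 2.2

By (a) and (2.3), for large $n$ it suffices that $\|U\|_\infty<\beta_*/2$ and $\|V\|_\infty<\kappa\lambda$.

Since $\Sigma_{AA}\preceq\Sigma$, we have $\Sigma^{-1}\Sigma_{AA}\Sigma^{-1}\preceq\Sigma^{-1}$. Therefore

$$\nu^2:=\max_j\operatorname{Var}(U_j)\le\frac{\sigma^2}{nC_{\min}}.$$

The same inequality gives $H^2\preceq H$ for the symmetric matrix $H=\mathbf X_A\Sigma^{-1}\mathbf X_A^T/n$, whose eigenvalues therefore lie in $[0,1]$. So $V_j=2s_j\mathbf x_j^T(I-H)\varepsilon$ has variance at most $4\bar s^2\sigma^2n$.

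A standard normal variable $Z$ satisfies $P(|Z|\ge x)\le2e^{-x^2/2}$. The failure probability is thus at most

$$2q\exp\left(-\frac{\beta_*^2}{8\nu^2}\right)+2(p-q)\exp\left(-\frac{\kappa^2\lambda^2}{8\bar s^2\sigma^2n}\right).$$

The second term tends to zero by (b), and the first does so by (a) when $q\ge2$. When $q=1$, $\Sigma$ is a scalar, $\nu=\sigma/(\sqrt n\,\Sigma)$ and $|Lv|\ge\lambda/(\bar s\Sigma)$. Then (a) and (b) give

$$\nu\le\frac{\sigma\bar s\sqrt n}{\lambda}\cdot\frac{|Lv|}{n}=o(\beta_*),$$

so the first term again tends to zero. ∎

### A.3. Proof of Lemma 3.1

Let $\beta$ minimize $P_n$, fix $j$, and write $g_j=g_j(\beta)$. Add $u$ to $\beta_j$. The quadratic part of $s_jP_n$ changes by $-g_ju+O(u^2)$, and the total change is nonnegative.

The remaining part increases by at most $(\lambda+\mu)|u|$. Letting $u\to0$ from both sides gives $|g_j|\le\lambda+\mu$.

If $u=-r\beta_j$ with $0<r<1$, the remaining part decreases by at least $r\lambda|\beta_j|$. Letting $r\to0$ gives $g_j\beta_j\ge\lambda|\beta_j|$. So whenever $\beta_j\neq0$, the number $g_j$ has the sign of $\beta_j$ and $|g_j|\ge\lambda$.

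Hence (2.1) holds with $\omega_j=\max\{\lambda,|g_j|\}\in[\lambda,\lambda+\mu]$. ∎

### A.4. Proof of Theorem 3.1

GHEIC gives (2.3) with $\kappa=\eta-\eta'$. By Lemma 2.2, (2.2) holds with probability tending to one. On that event, every minimizer has the signs of $\beta^0$ by Lemmas 3.1 and 2.1. ∎

### A.5. Proof of Theorem 2.1

HEIC is (2.3) with $\mu=0$ and $\kappa=\eta$, so sufficiency follows exactly as in Section A.4.

For the converse we use the usual symmetry argument, as in Zhao and Yu (2006) and QLX. If a minimizer $\hat\beta$ has the correct signs, Lemma 3.1 with $\mu=0$ gives $g_A(\hat\beta)=\lambda\operatorname{sgn}(\beta_A^0)$ and $\|g_B(\hat\beta)\|_\infty\le\lambda$. By (A.1), it follows that $\|V+Mv\|_\infty\le\lambda$.

If $|(Mv)_j|>\lambda$ for some $j$, this requires $V_j(Mv)_j<0$. That event has probability at most $1/2$, because $V_j$ is centered Gaussian and $Mv$ is deterministic. Sign consistency therefore implies $\|Mv\|_\infty\le\lambda$ for all large $n$. ∎
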